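# Strictly Safe Offline Reinforcement Learning under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) when the learned policy must keep an unknown linear cost below a threshold at every state. Amani and Yang (2021) gave a sample complexity bound for linear Markov decision processes (MDPs) with well-explored data, and asked what is possible under milder conditions. We assume that linear functions are closed under the Bellman operator of the *true* constrained problem, and that the data cover one good policy. We show that the problem then has three regimes. Suppose the behavior policy is safe and tries all actions at the states it visits, and the costs of one safe policy are known. Then polynomially many trajectories suffice to learn a near-optimal policy that is safe at every state. If only the safety margin of the safe policy is known, the sample complexity is $2^{\Theta(H)}$, where $H$ is the horizon. If the behavior policy need not try all actions, no bound independent of the number of states exists, even in dimension three with horizon three. Our algorithm, Safe-APT, reserves a small part of its plan for imitating the behavior policy, which prevents errors in the estimated safe sets from compounding.

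## 1 Introduction

Offline RL is attractive when experiments are dangerous, and in such applications the learned policy usually has to satisfy safety constraints. Amani and Yang (2021) proposed a strict form of this requirement: the expected cost of the chosen action must stay below a threshold at every state, including states absent from the data. Their explicit rate assumes a linear MDP and a well-conditioned feature covariance matrix. They closed by asking for sample complexity bounds under milder realizability and under exploration conditions that hold in practice.

Without constraints, this question has a good answer. *Linear Bellman completeness* asks only that Bellman backups of linear functions be linear. It is strictly weaker than the linear MDP assumption (Zanette et al., 2020), and it suffices for offline RL when a single good policy is covered (Golowich and Moitra, 2024a).

With constraints, the corresponding assumption concerns backups that maximize over the true safe sets. The learner does not know these sets. It must act within smaller, estimated sets, about which completeness says nothing. Under partial coverage the two differ by a constant at some states, so guarantees for approximately complete models do not apply.

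We determine what happens in this setting. Suppose that completeness holds, the behavior policy is safe, and an optimal safe policy is covered.

| Behavior policy | Knowledge about a safe policy $\pi^0$ | Trajectories needed |
|---|---|---|
| Tries all actions where it goes | Its costs | Polynomial (Theorem 1) |
| Arbitrary | Its costs | Unbounded (Theorem 2) |
| Tries all actions where it goes | Only its margin | $2^{\Theta(H)}$ (Theorem 3) |

To our knowledge, Theorem 1 is the first polynomial guarantee for strictly safe offline RL under Bellman completeness and partial coverage. The lower bounds identify two requirements that have no counterpart without constraints. The data must contain actions that the optimal policy never plays, and knowing the costs of $\pi^0$ saves an exponential number of trajectories.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The support function of a compact convex set $X$ is $\sigma_X(w)=\max_{x\in X}\langle w,x\rangle$. Sums of sets are Minkowski sums. The integral of $f$ against a measure $\nu$ is $\nu[f]$. The average over the $K$ logged trajectories is $\hat{\mathbb E}$.

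### 1.1 Problem Statement

**Episodic Markov decision process.** The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. State and action sets are finite and arbitrarily large, and action sets may depend on the state. The transitions $\mathbb P_h$, rewards $R_h\in[0,1]$ and costs $C_h\in[0,1]$ are unknown. The dataset $\mathcal D=\{s_h^k,a_h^k,r_h^k,c_h^k\}$ consists of $K$ independent trajectories of an unknown Markov behavior policy $\bar\pi$. Rewards and costs are observed with conditionally zero-mean, 1-sub-Gaussian noise.

**Linear features.** For a known map $\phi$ into $\mathbb R^d$, we have $R_h=\langle\theta_h^*,\phi\rangle$ and $C_h=\langle\zeta_h^*,\phi\rangle$. On each layer we restrict to the span of the features and change coordinates using John's theorem. Thus, without loss of generality,

$$\|\phi(s,a)\|_2\le1,\qquad \|q\|_2\le\sqrt d\max_{s\in\mathcal S_h,\,a}|\langle q,\phi(s,a)\rangle|\quad\text{for all }q. \tag{1}$$

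A span of dimension less than $d$ only improves the bounds below.

**Safety constraint.** Let $\phi(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}\phi(s,a)$, and let $\Phi(s)$ be the convex hull of the features at $s$. For a known threshold $\tau\in(0,1]$, define

$$X(s)=\{x\in\Phi(s):\langle\zeta_h^*,x\rangle\le\tau\},\qquad s\in\mathcal S_h.$$

A policy $\pi$ is *safe* if $\phi(s,\pi)\in X(s)$ for every state $s$.

**Definition 1 (Safe Bellman completeness).** A function $f$ on $\mathcal S_{h+1}$ is *Bellman-linear* if $\mathbb P_hf=\langle q,\phi\rangle$ on layer $h$ for some $q$. The MDP is *safe Bellman complete* if $s\mapsto\sigma_{X(s)}(w)$ is Bellman-linear for every $w$ and every layer after the first.

Every linear MDP has this property, because there all functions are Bellman-linear. Bellman-linear functions form a finite-dimensional vector space, so integrals of them are again Bellman-linear.

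**Definition 2 (Coverage).** For $\kappa\ge1$, a policy $\pi$ is *$\kappa$-covered* if for each $h$ there is a function $\varrho_h^\pi$ with values in $[0,\kappa]$ such that

$$\mathbb E_{\bar\pi}[\varrho_h^\pi(s_h,a_h)\phi(s_h,a_h)]=\mathbb E_\pi[\phi(s_h,a_h)].$$

This holds whenever the state-action density ratio of $\pi$ to $\bar\pi$ is at most $\kappa$.

**Performance metric.** Let $V^\pi$ be the expected total reward from $s_1$, and let $V^*$ be its maximum over safe policies. The suboptimality gap is $\Delta(\pi)=V^*-V^\pi$. Our lower bounds also allow unsafe outputs, which we measure by

$$\mathrm{Viol}(\pi)=\mathbb E_\pi\sum_{h=1}^H\big(\langle\zeta_h^*,\phi(s_h,\pi)\rangle-\tau\big)^+.$$

### 1.2 Related Works

**Safety at each time-step:** Our problem is that of Amani and Yang (2021). Their general bound requires pointwise uncertainty quantifiers for the backups of the learned value functions, which they obtain from the linear MDP structure. Per-step constraints have also been studied online (Amani et al., 2021; Shi et al., 2023; Zuo et al., 2026). Our safe sets, and the argument that shrinks a safe point toward $\pi^0$, follow Pacchiano et al. (2021) and Amani et al. (2021).

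**Safety over an episode:** Chen et al. (2022) and Ko et al. (2025) treat offline RL under partial coverage with constraints on expected cumulative cost. Such constraints do not require a certificate at each state.

**Bellman completeness:** The closest positive result is the unconstrained guarantee of Golowich and Moitra (2024a). We use their observation that Gaussian perturbation and integration by parts give policies with linear backups. The term Bellman-linear, and the use of Gaussian widths as Bellman-linear measures of uncertainty, come from Golowich and Moitra (2024b). Planning with importance weights and regularizing toward the data are also established ideas (Zhan et al., 2022). Our contribution is the stability argument of Lemma 4, and the algorithm designed around it, which allow the complete action sets to be unknown.

**Lower bounds:** Hiding information in a large state space, and delaying it along a chain, are standard devices (Foster et al., 2022; Jia et al., 2024). Liu et al. (2026) show that completeness and partial coverage are insufficient without constraints for a general, nonlinear function class. Our instances use the full linear class, for which the unconstrained problem is tractable. Their hardness is caused by the unknown cost.

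## 2 Safe-APT: Polynomial Sample Complexity under Completeness

We now present Safe Anchored Price Tracking (Safe-APT). It relies on two assumptions. The first is Assumption 1 of Amani and Yang (2021), with the margin made explicit.

**Assumption 1 (Known safe policy).** The learner knows a policy $\pi^0$ and its costs $\tau_h(s)=\langle\zeta_h^*,\phi(s,\pi^0)\rangle$. These satisfy $\tau_h(s)\le\tau-\gamma$ for some $\gamma>0$.

**Assumption 2 (Safe and locally exploratory data).** The policy $\bar\pi$ is safe. Moreover, for some $p\in(0,1]$ and all $h$ and $q$,

$$p\,\mathbb E_{\bar\pi}\max_a|\langle q,\phi(s_h,a)\rangle|\le\mathbb E_{\bar\pi}|\langle q,\phi(s_h,a_h)\rangle|. \tag{2}$$

Condition (2) holds if $\bar\pi$ plays every action with probability at least $p$. It says nothing about which states are reached. In particular, the feature covariance may have eigenvalues exponentially small in $H$.

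### 2.1 Overview

Fix $\varepsilon,\delta\in(0,1)$, and let $c_0$ be a sufficiently large absolute constant. The statistical parameters are

$$\iota=\log\frac{2HK}{\delta},\qquad\beta=c_0\sqrt{d\iota},\qquad e_0=\frac{\beta}{\sqrt K},\qquad e_1=\frac{33\kappa\beta\sqrt d}{\gamma p}\,e_0.$$

The design parameters are

$$\xi=\frac{\varepsilon}{24H^2},\quad \eta=3H\xi,\quad \Gamma=\frac{3\kappa d}{p\xi},\quad \Omega=\frac{3\kappa d^{3/2}}{p},\quad b_0=\frac{\gamma\xi}{3\Gamma\Omega},\quad \lambda=\frac{\varepsilon\gamma^2b_0}{144H^3\beta\Omega}.$$

We abbreviate $\phi_h=\phi(s_h,a_h)$, $\phi^0(s)=\phi(s,\pi^0)$ and $\psi(s,a)=\phi(s,a)-\phi^0(s)$.

**Safe sets.** Let $\Lambda_h=I+\sum_k\phi_h^k(\phi_h^k)^\top$ and $\hat\zeta_h=\Lambda_h^{-1}\sum_k\phi_h^kc_h^k$. For $s\in\mathcal S_h$, put

$$\begin{aligned}
\mathcal Z(s)&=\{\zeta:\|\zeta-\hat\zeta_h\|_{\Lambda_h}\le\beta,\ \langle\zeta,\phi^0(s)\rangle=\tau_h(s)\},\\
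\hat X(s)&=\{x\in\Phi(s):\langle\zeta,x\rangle\le\tau\text{ for all }\zeta\in\mathcal Z(s)\}.
\end{aligned} \tag{3}$$

**An anchored plan.** The algorithm plans a sequence of mean features by reweighting the data. Let $\mathcal V_h\subseteq\{0,1\}^K$ consist of the patterns $(\mathbf 1\{\langle q,\phi_h^k\rangle>0\})_{k\in[K]}$ as $q$ varies. A weight vector $\rho_h$ is *admissible* if

$$\rho_h\in\eta\mathbf 1+(1-\eta)\kappa\,\mathrm{conv}(\mathcal V_h).$$

Its entries then lie in $[\eta,\kappa]$. We call the lower bound $\eta$ the *anchor*. With $\rho_0=\mathbf 1$, define

$$x_h=\frac1K\sum_k\rho_h^k\phi_h^k,\qquad B_h=\frac1K\sum_k\rho_{h-1}^k\hat X(s_h^k).$$

The set $B_h$ estimates the mean features that can be safely reached from $x_{h-1}$. The plan solves

$$\max_{\text{admissible }\rho_1,\dots,\rho_H}\ \sum_h\hat{\mathbb E}[\rho_hr_h]\quad\text{subject to}\quad \mathrm{dist}_2(x_h,B_h)\le2e_1\ \text{ for all }h. \tag{4}$$

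**Prices.** To act at unseen states, the algorithm converts the plan into linear objectives, which we call prices. By John's theorem there is a positive definite matrix $G_h$ such that $|q|_h:=\|G_hq\|_2$ satisfies

$$|q|_h\le\hat{\mathbb E}|\langle q,\phi_h\rangle|+\lambda\|q\|_2\le\sqrt d\,|q|_h. \tag{5}$$

The dual norm is $|x|_h^*=\|G_h^{-1}x\|_2$. Let $u_h=G_h^{-1}g$ with $g\sim\mathcal N(0,I)$, and let $\Psi_h(W)=\mathbb E\,\sigma_{B_h}(W+u_h)$. The price at step $h$ is

$$W_h\in\arg\min_W\ \Psi_h(W)-\langle W,x_h\rangle+\xi|W|_h. \tag{6}$$

> **Algorithm 1: Safe Anchored Price Tracking**
>
> **Input:** $\mathcal D$, the policy $\pi^0$ and its costs, and $\gamma,p,\kappa,\varepsilon,\delta$.
>
> 1. Form the safe sets (3).
> 2. Compute the plan (4) and the prices (6). If either has no solution, return $\pi^0$.
>
> **Output:** The policy $\hat\pi$ that, at $s\in\mathcal S_h$, draws a fresh $u_h$ and plays an action distribution whose mean feature maximizes $\langle W_h+u_h,x\rangle$ over $x\in\hat X(s)$.

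**Theorem 1.** *Let the MDP be safe Bellman complete, let Assumption 1 hold, and let $\hat\pi$ be the output of Algorithm 1. With probability at least $1-\delta$, the policy $\hat\pi$ is safe.*

*Suppose also that Assumption 2 holds, that $\pi$ is a fixed $\kappa$-covered safe policy, and that*

$$K\ge c\,\frac{d^{15}H^{22}\kappa^{10}\iota^3}{\gamma^8p^{10}\varepsilon^{10}} \tag{7}$$

*for a sufficiently large absolute constant $c$. Then, with probability at least $1-\delta$, the policy $\hat\pi$ is safe and $V^{\hat\pi}\ge V^\pi-\varepsilon$.*

The bound does not depend on the number of states or on any eigenvalue of the feature covariance. The policy $\pi^0$ need not be covered, and completeness is required only for the true cost. The exponents are large and we have not optimized them. What matters for the comparison with Section 3 is that they are constants.

### 2.2 Proof Sketch of Theorem 1

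The lemmas below hold under the hypotheses of the second part of the theorem, on an event $\mathcal E$ of probability at least $1-\delta$. Complete proofs are in Appendix A.

The first lemma bounds the *relative* error of the safe sets by

$$b(s)=\frac{2\beta}{\gamma}\max_a\|\psi(s,a)\|_{\Lambda_h^{-1}}.$$

**Lemma 1 (Safe sets).** *For all $s$ and $w$, we have $\phi^0(s)\in\hat X(s)\subseteq X(s)$ and*

$$0\le\sigma_{X(s)}(w)-\sigma_{\hat X(s)}(w)\le b(s)\max_a|\langle w,\psi(s,a)\rangle|.$$

Next, define the planned state measures

$$\nu_1=\delta_{s_1},\qquad\nu_{h+1}=\frac1K\sum_k\rho_h^k\,\mathbb P_h(\cdot\,|s_h^k,a_h^k).$$

They are nonnegative but need not have mass one. If $\mathbb P_hf=\langle q,\phi\rangle$, then $\nu_{h+1}[f]=\langle q,x_h\rangle$.

**Lemma 2 (Plan).** *For all admissible weights and all $h$ and $w$,*

$$\big|\sigma_{B_h}(w)-\nu_h[\sigma_{X(\cdot)}(w)]\big|\le e_1\|w\|_2. \tag{8}$$

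*Program (4) is feasible, and its solution satisfies $\sum_h\langle\theta_h^*,x_h\rangle\ge V^\pi-\eta H-e_1H$.*

We compare $\hat\pi$ with an *ideal* policy that uses the same random prices on the true sets $X(s)$. Let $\hat z(s)$ and $z(s)$ be the respective mean features of these two policies at $s$. Define the width

$$\omega(s)=\mathbb E\,\sigma_{X(s)}(u_h),\qquad s\in\mathcal S_h.$$

Call a state *good* if $b(s)\le b_0$, and *bad* otherwise.

**Lemma 3 (Tracking).** *The prices (6) exist. On layers after the first, $\omega$ and $\langle q,z(\cdot)\rangle$ are Bellman-linear for every $q$. On each layer $h$:*

1. *$0\le\omega\le d/\lambda$ and $\nu_h[\omega]\le2\kappa d/p$;*
2. *$|\nu_h[z]-x_h|_h^*\le2\xi$;*
3. *$|\hat z(s)-z(s)|_h^*\le\xi\,\omega(s)/\Omega$ at every good state;*
4. *$b(s)\le12\beta\lambda\,\omega(s)/\gamma^2$ at every state.*

The ideal policy therefore follows the plan, and $\hat\pi$ is close to it wherever the width is moderate. The difficulty is that this closeness is in mean features and not in total variation. The two policies may visit entirely different states. An error at one step can increase the width at later steps, which increases the later errors. A direct recursion loses a polynomial factor at every step.

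The anchor removes this feedback. Expected future width is dominated by a *nonnegative* linear function. Since every weight is at least $\eta$, the value of such a function at $x_h$ controls its average absolute value on the data. By (5), it also controls its sensitivity to the errors in Lemma 3. This reduces the growth per step to a factor of $1+1/H$.

**Lemma 4 (Stability).** *For every $t\in[H]$,*

$$\mathbb E_{\hat\pi}\big[\omega(s_t)\,\mathbf 1\{s_1,\dots,s_{t-1}\text{ are good}\}\big]\le3\Omega.$$

Lemma 4 and part 4 of Lemma 3 show that $\hat\pi$ rarely reaches a bad state. Theorem 1 then follows from the performance difference identity.

## 3 Lower Bounds: Local Exploration and Known Costs

We now show that neither condition (2) nor the knowledge of $\tau_h(s)$ can be removed from Theorem 1.

### 3.1 Overview

Both constructions have features $(r,c,y)\in\mathbb R^3$, before the normalization (1). The reward is $r$ and the threshold is $\tau=1/2$. The cost is $(c+\alpha y)/16$, where the sign $\alpha\in\{\pm1\}$ is unknown. The last layer has three states $o_j$, for $j\in\{-1,0,1\}$, with actions

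$$\phi(o_j,\mathsf{go})=(1,15,j),\qquad\phi(o_j,\mathsf{wait})=(0,1,j),\qquad\phi(o_j,\mathsf{side}_\pm)=(0,4,j\pm1).$$

**Lemma 5.** *For either sign $\alpha$, and with or without the side actions,*

$$X(o_0)=\tfrac12X(o_{-1})+\tfrac12X(o_1).$$

The same identity holds for the unconstrained sets $\Phi(o_j)$, which are translates of one another. Thus completeness allows two actions with the same feature to lead, respectively, to $o_0$ and to a uniformly random one of $o_{\pm1}$.

These outcomes are very different for a learner. The optimal probability of $\mathsf{go}$ at $o_j$ is $1/2-\alpha j/14$. It is known at $o_0$, but depends on the unknown sign at $o_{\pm1}$.

### 3.2 Theoretical Guarantees

In both theorems, the instances are safe Bellman complete and have $d=3$. The behavior policy is safe, and some optimal safe policy has density ratio at most $4$. The learner may be given $\bar\pi$ and the reward function, and observations are noiseless.

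**Theorem 2 (No local exploration).** *For every $K$ and every algorithm, there is such an instance with $H=3$, satisfying Assumption 1 with $\gamma=1/4$, on which*

$$\mathbb P\big(\Delta(\hat\pi)+3\,\mathrm{Viol}(\hat\pi)\ge1/56\big)\ge1/4.$$

*In this instance $\pi^0$ also has density ratio at most $2$.*

**Theorem 3 (Unknown costs of $\pi^0$).** *Suppose the learner knows $\pi^0$ and $\gamma$, but not the costs $\tau_h(s)$.*

1. *For every $H\ge3$, every $K\le2^{H-3}$ and every algorithm, there is such an instance on which*
$$\mathbb P\big(\Delta(\hat\pi)+3\,\mathrm{Viol}(\hat\pi)\ge1/56\big)\ge1/8.$$
*In this instance $\pi^0=\bar\pi$, $\gamma=1/8$, and $\bar\pi$ plays every action with probability at least $1/4$.*
2. *Conversely, in any dimension, suppose that $\bar\pi$ plays every action with probability at least $p$. Then Theorem 1 holds for a modification of Algorithm 1 that does not use $\tau_h(s)$, with the right side of (7) multiplied by $p^{-2H}$.*

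The lower bounds measure violation only along the trajectory of $\hat\pi$. They therefore persist if small violations are tolerated, or if safety is required only at visited states.

Amani and Yang (2021, Appendix C) propose estimating $\tau_h(s)$ from repeated visits to $s$. Theorem 3 shows that, under completeness and partial coverage, no procedure can replace these costs using polynomially many trajectories, even when $\pi^0=\bar\pi$.

### 3.3 Proof Sketch of Theorems 2 and 3

At each of many intermediate states, a hidden bit decides which of two identical-looking actions leads toward $o_0$. The learner has not seen at least half of these states, so it is sent toward $o_{\pm1}$ with constant probability.

In Theorem 2, the behavior policy plays only actions with $y=0$, which hides $\alpha$. In Theorem 3 it plays every action, but a long chain makes it unlikely to reach $o_{\pm1}$. Leaving this chain costs the learner a unit of reward. Appendix B proves the lower bounds, and Appendix C proves the upper bound.

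## 4 Conclusion

Strictly safe offline RL does not require a linear MDP or well-explored data. Completeness for the true safe Bellman operator and coverage of one policy suffice, provided that the behavior policy is safe and locally exploratory and the costs of a safe policy are known. Without local exploration the sample complexity is unbounded. Without the known costs it is exponential in the horizon.

Three questions remain open. We have not determined the best exponents in (7). Our result is statistical, and we make no claim about the running time of (4). Finally, safety of $\bar\pi$ is used only to show that an anchored plan exists, and we do not know whether it is necessary.

## A Analysis of Safe-APT

### A.1 Preliminaries

Substituting the parameters shows that (7) implies

$$e_1\sqrt d\,\Gamma\le\lambda\xi. \tag{9}$$

Indeed, (9) asks that $\sqrt K$ exceed a constant times $\beta^3\kappa^5d^6H^{11}/(\gamma^4p^5\varepsilon^5)$. We also have $\Gamma\ge4$ and $\lambda\le1/\sqrt d$. Hence $e_1\le\xi$ and $K^{-1/2}\le e_0\le\lambda/2$.

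By Cauchy–Schwarz, $\hat{\mathbb E}|\langle q,\phi_h\rangle|\le\|q\|_{\Lambda_h}/\sqrt K$. Also $\|q\|_2\le\|q\|_{\Lambda_h}$. So (5) gives $|q|_h\le2\lambda\|q\|_{\Lambda_h}$. Dualizing this bound, and using the other side of (5), we obtain

$$\|x\|_{\Lambda_h^{-1}}\le2\lambda|x|_h^*,\qquad\|q\|_2\le\frac{\sqrt d}{\lambda}|q|_h. \tag{10}$$

Put $\varrho_h=\eta+(1-\eta)\varrho_h^\pi$. Let $\mathcal E$ be the event that the following hold for all $h$, all $w$ and all $v\in\mathcal V_h\cup\{\mathbf 1\}$.

- **(E1)** $\|\hat\zeta_h-\zeta_h^*\|_{\Lambda_h}\le\beta$.
- **(E2)** $|\hat{\mathbb E}[v(r_h-R_h)]|\le e_0$. Also, for $h<H$,
$$\Big|\hat{\mathbb E}\Big[v\Big(\sigma_{X(s_{h+1})}(w)-[\mathbb P_h\sigma_{X(\cdot)}(w)](s_h,a_h)\Big)\Big]\Big|\le e_0\|w\|_2.$$
- **(E3)** The empirical means of $|\langle w,\phi_h\rangle|$ and of $\max_a|\langle w,\phi(s_h,a)\rangle|$ are within $e_0\|w\|_2$ of their expectations.
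- **(E4)** $\|\hat{\mathbb E}[\varrho_h\phi_h]-\mathbb E_{\bar\pi}[\varrho_h\phi_h]\|_2\le\kappa e_0$.

We claim that $\mathbb P(\mathcal E)\ge1-\delta$ when $c_0$ is large enough. For (E1), Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$,

$$\|\hat\zeta_h-\zeta_h^*\|_{\Lambda_h}\le\sqrt{d\log(1+K)+2\log(1/\delta')}+\|\zeta_h^*\|_2.$$

Here $\|\zeta_h^*\|_2\le\sqrt d$ by (1).

For (E2), condition on $(s_h^k,a_h^k)_{k\in[K]}$. The set $\mathcal V_h$ is then fixed, and has at most $(K+1)^d$ elements by Sauer's lemma. For fixed $v$ and unit $w$, the summands are independent, centered and 1-sub-Gaussian. They are also 2-Lipschitz in $w$. Apply Hoeffding's inequality with a union bound over $h$, over $v$, and over a $1/K$-net of the sphere of size at most $(3K)^d$. The same net argument, without conditioning, gives (E3) and (E4).

Finally, (E3) and (2) imply that, for all $w$,

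$$\hat{\mathbb E}\max_a|\langle w,\phi(s_h,a)\rangle|\le\frac1p\Big(\hat{\mathbb E}|\langle w,\phi_h\rangle|+2e_0\|w\|_2\Big). \tag{11}$$

The same bound holds with $\mathbb E_{\bar\pi}$ on the left.

### A.2 Proof of Lemma 1

By (E1), $\zeta_h^*\in\mathcal Z(s)$, so $\hat X(s)\subseteq X(s)$. The definition gives $\phi^0(s)\in\hat X(s)$.

Take $x\in X(s)$ and $\zeta\in\mathcal Z(s)$. The vectors $\zeta$ and $\zeta_h^*$ agree on $\phi^0(s)$, so

$$\langle\zeta,x\rangle\le\tau+\langle\zeta-\zeta_h^*,x-\phi^0(s)\rangle\le\tau+\gamma b(s).$$

Let $t=\min\{1,b(s)\}$. Since $\langle\zeta,\phi^0(s)\rangle\le\tau-\gamma$, the point $(1-t)x+t\phi^0(s)$ lies in $\hat X(s)$. Moving $x$ to this point changes $\langle w,x\rangle$ by at most $b(s)\max_a|\langle w,\psi(s,a)\rangle|$. ∎

### A.3 Proof of Lemma 2

**The safe sets are accurate on the data.** Let $v\sim\mathcal N(0,\Lambda_h^{-1})$. Then $\|x\|_{\Lambda_h^{-1}}=\sqrt{\pi/2}\,\mathbb E|\langle v,x\rangle|$ and $\mathbb E\|v\|_{\Lambda_h}\le\sqrt d$. At $w=v$, the right side of (11) is at most $3e_0\|v\|_{\Lambda_h}/p$. Averaging over $v$ gives

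$$\hat{\mathbb E}\max_a\|\phi(s_h,a)\|_{\Lambda_h^{-1}}\le\frac{4e_0\sqrt d}{p},\qquad\text{and hence}\qquad\hat{\mathbb E}\,b(s_h)\le\frac{16\beta e_0\sqrt d}{\gamma p}. \tag{12}$$

**Proof of (8).** We have $\sigma_{B_h}(w)=\hat{\mathbb E}[\rho_{h-1}\sigma_{\hat X(s_h)}(w)]$. By Lemma 1, replacing $\hat X$ with $X$ changes this by at most $2\kappa\|w\|_2\,\hat{\mathbb E}b(s_h)$. By (E2) and admissibility, the result is within $\kappa e_0\|w\|_2$ of $\nu_h[\sigma_{X(\cdot)}(w)]$. For $h=1$ this second error is zero. By (12), the two errors sum to at most $e_1\|w\|_2$.

**Feasibility.** The map $v\mapsto\hat{\mathbb E}[v\phi_h]$ sends $[0,1]^K$ and $\mathrm{conv}(\mathcal V_h)$ to the same set, because both images have support function $q\mapsto\hat{\mathbb E}\langle q,\phi_h\rangle^+$. So there are admissible weights with $x_h=\hat{\mathbb E}[\varrho_h\phi_h]$. By (E4), these satisfy $\|x_h-y_h\|_2\le\kappa e_0$, where

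$$y_h=(1-\eta)\mathbb E_\pi\phi_h+\eta\,\mathbb E_{\bar\pi}\phi_h.$$

Fix a unit vector $w$ and $h\ge2$. Write $\mathbb P_{h-1}\sigma_{X(\cdot)}(w)=\langle q,\phi\rangle$, where $\|q\|_2\le\sqrt d$ by (1). Both $\pi$ and $\bar\pi$ are safe, so $\langle w,y_h\rangle\le\langle q,y_{h-1}\rangle$. Using (8),

$$\langle w,x_h\rangle\le\langle q,x_{h-1}\rangle+(1+\sqrt d)\kappa e_0\le\sigma_{B_h}(w)+2e_1.$$

For $h=1$, the same conclusion follows from $y_1\in X(s_1)$. Hence these weights are feasible in (4).

**Value.** For any admissible weights, (E2) shows that the objective is within $H\kappa e_0$ of $\sum_h\langle\theta_h^*,x_h\rangle$. We also have $\sum_h\langle\theta_h^*,y_h\rangle\ge(1-\eta)V^\pi$ and $\|\theta_h^*\|_2\le\sqrt d$. The maximizer therefore satisfies

$$\sum_h\langle\theta_h^*,x_h\rangle\ge(1-\eta)V^\pi-(2+\sqrt d)H\kappa e_0\ge V^\pi-\eta H-e_1H.\qquad∎$$

### A.4 Proof of Lemma 3

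We drop the subscript $h$ from norms and from $u_h$.

**The prices.** By (11), (5) and $2e_0\le\lambda$,

$$\Psi_h(0)\le\kappa\,\mathbb E_u\hat{\mathbb E}\max_a|\langle u,\phi(s_h,a)\rangle|\le\frac{\kappa\sqrt d}{p}\,\mathbb E|u|\le\frac{\kappa d}{p}. \tag{13}$$

Jensen's inequality, the constraint in (4), and (9)–(10) give

$$\Psi_h(W)-\langle W,x_h\rangle\ge-2e_1\|W\|_2\ge-\tfrac\xi2|W|.$$

So the objective in (6) is at least $\xi|W|/2$. A minimizer therefore exists, and comparison with $W=0$ yields $|W_h|\le2\kappa d/(p\xi)$. This bound and first-order optimality give

$$\big(\mathbb E|W_h+u|^2\big)^{1/2}\le\Gamma,\qquad|\nabla\Psi_h(W_h)-x_h|^*\le\xi. \tag{14}$$

**Integration by parts.** For a compact convex set $Y$, let $m(Y)$ be the expected maximizer of $\langle W_h+u,\cdot\rangle$ over $Y$. The maximizer is almost surely unique, and $m(Y)$ is the gradient of $W\mapsto\mathbb E\sigma_Y(W+u)$ at $W_h$. Gaussian integration by parts gives

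$$\langle q,m(Y)\rangle=\mathbb E\big[\langle G_hq,g\rangle\,\sigma_Y(W_h+u)\big],\qquad\mathbb E\langle G_hq,g\rangle^2=|q|^2. \tag{15}$$

We have $z(s)=m(X(s))$, $\hat z(s)=m(\hat X(s))$ and $\nabla\Psi_h(W_h)=m(B_h)$. Completeness and (15) show that $\langle q,z(\cdot)\rangle$ is Bellman-linear. The same holds for $\omega$ by its definition.

**Part 1.** Costs are at most one, so $X(s)$ contains both $\phi^0(s)$ and $\phi^0(s)+\gamma\psi(s,a)$. Writing $D(s)=\max_a|\psi(s,a)|^*$, we obtain

$$\omega(s)\ge\gamma\max_a\mathbb E\langle u,\psi(s,a)\rangle^+=\frac{\gamma D(s)}{\sqrt{2\pi}}\ge\frac{\gamma D(s)}3\ge0. \tag{16}$$

By (10), $\omega(s)\le\mathbb E\|u\|_2\le d/\lambda$. By (8), (13) and (9),

$$\nu_h[\omega]\le\Psi_h(0)+e_1d/\lambda\le2\kappa d/p.$$

**Part 2.** Combine (15) and (8) with Cauchy–Schwarz, and then use (10), (14) and (9):

$$|\nu_h[z]-m(B_h)|^*\le e_1\big(\mathbb E\|W_h+u\|_2^2\big)^{1/2}\le\frac{e_1\sqrt d\,\Gamma}{\lambda}\le\xi.$$

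The second bound in (14) completes this part.

**Part 3.** By Lemma 1, the support functions of $X(s)$ and $\hat X(s)$ differ at $w$ by at most $b(s)D(s)|w|$. At a good state, (14)–(16) then give

$$|\hat z(s)-z(s)|^*\le b(s)D(s)\Gamma\le\frac{3b_0\Gamma}{\gamma}\,\omega(s)=\frac{\xi}{\Omega}\,\omega(s).$$

**Part 4.** By (10) and (16), $b(s)\le4\beta\lambda D(s)/\gamma\le12\beta\lambda\,\omega(s)/\gamma^2$. ∎

### A.5 Proof of Lemma 4

Set $f_t=\omega$ on $\mathcal S_t$. For $h=t-1,\dots,1$, define $\ell_h$ and $f_h$ by

$$\langle\ell_h,\phi\rangle=\mathbb P_hf_{h+1},\qquad f_h(s)=\langle\ell_h,z(s)\rangle+\frac\xi\Omega|\ell_h|_h\,\omega(s).$$

By Lemma 3 and induction, each $f_{h+1}$ is Bellman-linear, so $\ell_h$ exists. Each $f_h$ is nonnegative, because $\langle\ell_h,\phi\rangle\ge0$ and $z(s)\in\Phi(s)$.

At a good state $s\in\mathcal S_h$, part 3 of Lemma 3 gives

$$\mathbb E_{\hat\pi}[f_{h+1}(s_{h+1})\mid s_h=s]=\langle\ell_h,\hat z(s)\rangle\le f_h(s).$$

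Together with nonnegativity, this makes $f_h(s_h)\mathbf 1\{s_1,\dots,s_{h-1}\text{ are good}\}$ a supermartingale under $\hat\pi$. It remains to show that $f_1(s_1)\le3\Omega$.

For a nonnegative function $f$ on $\mathcal S_h$, define

$$N_h(f)=\nu_h[f]+\eta\lambda\sqrt d\,\max f.$$

Part 1 of Lemma 3 gives $N_h(\omega)\le2\kappa d/p+d^{3/2}\le\Omega$.

We now use the anchor. Since $\langle\ell_h,\phi\rangle\ge0$ and $\rho_h\ge\eta$,

$$\eta\,\hat{\mathbb E}|\langle\ell_h,\phi_h\rangle|\le\langle\ell_h,x_h\rangle=\nu_{h+1}[f_{h+1}].$$

Also $\|\ell_h\|_2\le\sqrt d\max f_{h+1}$ by (1). Hence (5) yields

$$\eta\,|\ell_h|_h\le N_{h+1}(f_{h+1}). \tag{17}$$

Part 2 of Lemma 3 gives

$$\nu_h[\langle\ell_h,z\rangle]\le\nu_{h+1}[f_{h+1}]+2\xi|\ell_h|_h.$$

Moreover, $\max_s\langle\ell_h,z(s)\rangle\le\max f_{h+1}$. Since $N_h$ is sublinear and $N_h(\omega)\le\Omega$, we conclude that

$$N_h(f_h)\le N_{h+1}(f_{h+1})+3\xi|\ell_h|_h\le\Big(1+\frac1H\Big)N_{h+1}(f_{h+1}).$$

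The last step uses (17) and $\eta=3H\xi$. Therefore

$$f_1(s_1)\le N_1(f_1)\le(1+1/H)^HN_t(\omega)\le3\Omega.\qquad∎$$

### A.6 Proof of Theorem 1

**Safety.** Lemma 1 uses only (E1), which holds with probability at least $1-\delta$ for any $K$ and any behavior policy. On that event, either the output is $\pi^0$ or $\hat z(s)\in\hat X(s)\subseteq X(s)$ at every state. In both cases $\hat\pi$ is safe.

**Value of the ideal policy.** Work on $\mathcal E$, and let $V_h^z$ be the value function of the ideal policy. By Lemma 3 and backward induction, its action-value function is $\langle q_h,\phi\rangle\in[0,H]$ for some $q_h$, and $V_h^z=\langle q_h,z\rangle$. By (1) and (5), $|q_h|_h\le2H$. Part 2 of Lemma 3 gives

$$\nu_h[V_h^z]\ge\langle q_h,x_h\rangle-4H\xi=\langle\theta_h^*,x_h\rangle+\nu_{h+1}[V_{h+1}^z]-4H\xi,$$

where the continuation term is zero at $h=H$. Summing over $h$ and using Lemma 2,

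$$V_1^z(s_1)\ge V^\pi-\eta H-e_1H-4H^2\xi\ge V^\pi-8H^2\xi. \tag{18}$$

**Bad states are rare.** Split according to the first bad state. Markov's inequality, part 4 of Lemma 3, and Lemma 4 give

$$\mathbb P_{\hat\pi}(\text{some }s_h\text{ is bad})\le H\cdot\frac{12\beta\lambda}{\gamma^2b_0}\cdot3\Omega=\frac{\varepsilon}{4H^2}. \tag{19}$$

**Value of the output.** The performance difference identity reads

$$V_1^z(s_1)-V^{\hat\pi}=\sum_h\mathbb E_{\hat\pi}\langle q_h,z(s_h)-\hat z(s_h)\rangle.$$

If $s_1,\dots,s_h$ are good, the $h$-th integrand is at most $2H\xi\,\omega(s_h)/\Omega$ by part 3 of Lemma 3. Otherwise it is at most $H$. Lemma 4 and (19) bound the sum by $6H^2\xi+\varepsilon/4$. Combining this with (18),

$$V^\pi-V^{\hat\pi}\le14H^2\xi+\varepsilon/4<\varepsilon.\qquad∎$$

## B Analysis of the Lower Bounds

### B.1 Proof of Lemma 5

The average of a point of $X(o_{-1})$ and a point of $X(o_1)$ lies in $\Phi(o_0)$ and is safe. This gives one inclusion.

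For the other, note that $\mathsf{go}$ costs at least $14/16$, while every other action costs at most $6/16$. So $X(o_j)$ is the convex hull of the other actions' features and the points where their segments to $\mathsf{go}$ reach cost $1/2$. Each of these points is affine in $j$, because cost differences between actions do not depend on $j$. Every generating point of $X(o_0)$ is therefore the average of the corresponding points of $X(o_{-1})$ and $X(o_1)$. ∎

### B.2 The Common Construction

Layer 1 has one action, which leads to a uniformly random state among the $2K$ states of layer 2. Each of these has two actions. All features in the first two layers equal $(0,1,0)$. A hidden bit at each state of layer 2 determines which action enters the *main lane*. The other action enters the *hidden lane*.

Each of the layers $3,\dots,H-1$ has one state per lane, with two actions:

- $\mathsf{stay}$ has feature $(1,0,0)$, earns reward one, and keeps the current lane.
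- $\mathsf{leave}$ has feature $(0,1,0)$, earns nothing, and moves to the main lane.

At layer $H$, the main lane ends at $o_0$. The hidden lane ends at $o_{-1}$ or $o_1$ with equal probability. All actions before layer $H$ cost at most $1/16$.

**Completeness.** Within any layer before $H$, all states have the same safe set. Together with Lemma 5, this makes every backup in Definition 1 constant on its layer. Constants are linear there, because $\langle(1,1,0),\phi\rangle=1$.

**The loss.** At each $o_j$, the side actions cost more than $\mathsf{wait}$. Playing $\mathsf{go}$ with probability $g_j$ therefore costs at least $(1+\alpha j+14g_j)/16$. It follows that the optimal safe value at $o_j$ is $v_j=1/2-\alpha j/14$, and that the violation there is at least $\frac78(g_j-v_j)^+$. Consequently,

$$v_j-g_j+3\cdot(\text{violation at }o_j)\ge|v_j-g_j|.$$

Let $J$ be the index of the final state. The mean of $v_J$ is $1/2$ in either lane, so $V^*=H-3+1/2$. For every policy $\hat\pi$, we obtain

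$$\Delta(\hat\pi)+3\,\mathrm{Viol}(\hat\pi)\ge\mathbb E_{\hat\pi}\big[\#\{\mathsf{leave}\text{ actions}\}+|v_J-g_J|\big]. \tag{20}$$

One optimal policy $\pi^*$ enters the main lane, always stays, and mixes $\mathsf{go}$ and $\mathsf{wait}$ equally at $o_0$.

**The averaging argument.** Draw $\alpha$ and the hidden bits independently and uniformly. Call the data *uninformative* if every logged feature has $y=0$. Condition on uninformative data and on the randomness of the algorithm, which fixes $\hat\pi$. In both applications below, the learner's side information does not depend on $\alpha$ or the bits. So $\alpha$ and the bits at unvisited states remain independent and uniform.

At least half of layer 2 is unvisited. Flipping all unvisited bits exchanges the two lanes at those states. Hence, with conditional probability at least $1/2$, the policy $\hat\pi$ enters the hidden lane with probability at least $1/4$.

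Let $L_\alpha$ be the expectation on the right of (20) for an episode that enters the hidden lane. It does not depend on the bits. Such an episode either leaves the lane and contributes at least one, or ends at $o_{\pm1}$. At those states the two possible values of $v_j$ differ by $1/7$. Thus $L_{+1}+L_{-1}\ge1/7$, and $L_\alpha\ge1/14$ with probability at least $1/2$.

By independence,

$$\mathbb P\big(\Delta(\hat\pi)+3\,\mathrm{Viol}(\hat\pi)\ge1/56\ \big|\ \text{uninformative data}\big)\ge1/4. \tag{21}$$

### B.3 Proof of Theorem 2

Take $H=3$ and keep the side actions. Both $\pi^0$ and $\bar\pi$ are uniform on layer 2, and at $o_{\pm1}$ both play the side action with $y=0$. At $o_0$, the policy $\pi^0$ waits, while $\bar\pi$ mixes $\mathsf{go}$ and $\mathsf{wait}$ equally.

Both policies are safe. The costs of $\pi^0$ are at most $1/4$ and do not depend on $\alpha$. The density ratios of $\pi^*$ and $\pi^0$ are at most $2$. The data are always uninformative, so (21) gives the claimed probability on average over the instances, and hence for one of them. ∎

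### B.4 Proof of Part 1 of Theorem 3

Remove the side actions. Let $\bar\pi=\pi^0$ be uniform before layer $H$, and let it play $\mathsf{go}$ with probability $1/4$ at every $o_j$. Its cost is at most $5.5/16$, so $\gamma=1/8$ is a valid margin. The main lane has probability at least $1/2$ at every layer from the third on. Hence $\pi^*$ has density ratio at most $4$.

A logged trajectory reaches $o_{\pm1}$ with probability $2^{2-H}$. For $K\le2^{H-3}$, the data are therefore uninformative with probability at least $1/2$. By (21), some instance has failure probability at least $1/8$. ∎

## C Unknown $\tau_h(s)$

We prove part 2 of Theorem 3. In (3), replace the equality constraint with $\langle\zeta,\phi^0(s)\rangle\le\tau-\gamma$. In the analysis, redefine

$$b(s)=\frac{2\beta}{\gamma}\max_a\|\phi(s,a)\|_{\Lambda_h^{-1}}.$$

For $x\in X(s)$ and $\zeta\in\mathcal Z(s)$, we still have $\langle\zeta,x\rangle\le\tau+\gamma b(s)$, so Lemma 1 holds. Both bounds in (12) also remain valid. Lemma 2, Lemma 4, and all of Lemma 3 except part 4 then follow with unchanged proofs.

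Part 4 of Lemma 3 was used only to obtain (19), which we now prove differently. Since (11) also holds with $\mathbb E_{\bar\pi}$ on the left, so does (12). Hence $\mathbb E_{\bar\pi}b(s_h)\le e_1$.

Every trajectory is at most $p^{-H}$ times as likely under $\hat\pi$ as under $\bar\pi$. The larger sample size gives $e_1\le p^H\lambda$. Therefore

$$\mathbb P_{\hat\pi}(\text{some }s_h\text{ is bad})\le\frac{Hp^{-H}e_1}{b_0}\le\frac{H\lambda}{b_0}\le\frac{\varepsilon}{4H^2}.$$

This is (19), and the rest of Appendix A.6 applies as written. ∎
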